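\documentclass[11pt,a4paper]{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}

\newcommand{\V}{\mathbb{V}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\J}{\widetilde J}

\title{A Short Proof of the Local Stability Condition\\
for Belief Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a graph with cycles, the belief propagation algorithm may have several
fixed points, not all of them stable. Martin, Lasgouttes and Furtlehner
showed that a fixed point is stable when $\lambda_1\mu_2<1$, where
$\lambda_1$ depends on the graph and $\mu_2$ on the beliefs, and that this
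condition is also necessary for homogeneous systems. We give a short and
self-contained proof of both statements. It consists in taking standard
deviations on both sides of the eigenvalue equation of the Jacobian. No
expansion over paths or cycles is needed, and no irreducibility assumption.
\end{abstract}

\section{Introduction}

Let $\x=(x_i)_{i\in\V}$ be a finite family of variables with values in
$\{1,\ldots,q\}$, $q\ge2$, distributed according to
\[
 p(\x)\propto\prod_{i\in\V}\phi_i(x_i)\prod_{a\in\F}\psi_a(\x_a).
\]
Each factor $a\in\F$ is a subset of $\V$, $\x_a=(x_i)_{i\in a}$, and the
functions $\phi_i$ and $\psi_a$ are positive. The pairs $ai$ with $i\in a$
are the edges of the factor graph, and they form a set $\Ed$. To avoid a
trivial case, some factor is assumed to contain at least two variables.

Belief propagation (BP) estimates the marginals of $p$ by iterating a map
on messages carried by these edges \citep{Pearl}. The main result of
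\citet[Theorem~5.3]{MLF11}, restated below as Theorem~\ref{thm:main}, is a
condition for a given fixed point of this map to be stable. Its proof,
which appears again in \citet{MLF12}, expands the powers of the Jacobian
over the paths of an oriented graph, estimates the kernels obtained by
averaging over these paths, and collects the estimates in a norm weighted
by a Perron vector. Essentially the same spectral bound was obtained by
\citet[Lemma~4.4]{Wat}, who locates the poles of a matrix-weighted zeta
function, defined as a product over prime cycles; see also
\citet[Proposition~16]{WF}.

The proof given here looks at one eigenvector and one step of the
algorithm. An eigenvector is a family of functions, one for each edge, and
we replace each function by its standard deviation under the corresponding
belief. This erases the normalization, which only adds constants, and
turns the eigenvalue equation into an inequality between nonnegative
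vectors, from which the bound can be read.

The tools themselves are classical. Logarithmic messages, measured in a way
that ignores constants, are used by \citet{MK}, who also compare the
Jacobian with a nonnegative matrix. Replacing the blocks of a vector or a
matrix by their norms goes back at least to \citet{Ost} and \citet{FV}.
Lemma~\ref{lem:sd} is the spectral description of maximal correlation
\citep{Renyi}, and corresponds to Lemma~B.1 of \citet{MLF11}. Everything we
need from these works is proved below.

Section~\ref{sec:bp} sets up the notation for BP\@.
Section~\ref{sec:stab} contains the theorem and its proof, and
Section~\ref{sec:concl} compares this proof with the earlier ones. An
example in the Appendix shows how the necessary condition has to be
understood.

\section{The belief propagation algorithm}\label{sec:bp}

A set of messages $m$ consists of a positive vector $m_{a\to i}\in\R^q$ for
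each $ai\in\Ed$. Put
\begin{align}
 n_{i\to a}(x_i)&=\phi_i(x_i)\prod_{c\ni i,\,c\ne a}m_{c\to i}(x_i),
 \notag\\
 \Theta_{ai,x_i}(m)&=\sum_{\x_{a\setminus i}}\psi_a(\x_a)
   \prod_{j\in a\setminus i}n_{j\to a}(x_j).\label{eq:theta}
\end{align}
Normalized BP is the iteration $m\gets T(m)$, where
\[
 T_{ai,k}(m)=\frac{\Theta_{ai,k}(m)}{\sum_{\ell=1}^q\Theta_{ai,\ell}(m)}.
\]
The beliefs are the probability distributions
\[
 b_i(x_i)\propto\phi_i(x_i)\prod_{a\ni i}m_{a\to i}(x_i),\qquad
 b_a(\x_a)\propto\psi_a(\x_a)\prod_{j\in a}n_{j\to a}(x_j).
\]

From now on $m$ is a fixed point of $T$. We write $\Ex_a$ for the
expectation over a random vector $(X_j)_{j\in a}$ with law $b_a$. The law
of $X_i$ is then $b_i$, since it is proportional to
$n_{i\to a}\Theta_{ai}(m)$, hence to $n_{i\to a}m_{a\to i}$.

\section{Local stability of a fixed point}\label{sec:stab}

We use the same criterion as \citet{MLF11}: $m$ is \emph{stable} when the
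Jacobian $T'(m)$ has spectral radius $\rho(T'(m))<1$. As is well known,
nearby messages then converge geometrically to $m$, whereas $m$ is unstable
in the sense of Lyapunov when $\rho(T'(m))>1$.

The graph enters through the matrix $A$, with rows $ai\in\Ed$ and columns
$cj\in\Ed$, that records which messages are used to update which:
\[
 A_{ai}^{cj}=
 \begin{cases}
  1&\text{if $j\in a\setminus i$ and $c\ne a$,}\\
  0&\text{otherwise.}
 \end{cases}
\]
The beliefs enter through the $q\times q$ stochastic matrices $B^{(iaj)}$
and $K^{(iaj)}$ defined, for distinct $i,j\in a$, by
\[
 \bigl(B^{(iaj)}g\bigr)(k)=\Ex_a\bigl[g(X_j)\bigm|X_i=k\bigr],\qquad
 K^{(iaj)}=B^{(iaj)}B^{(jai)}.
\]
Vectors $g\in\CC^q$ are viewed here as functions on $\{1,\ldots,q\}$, and
$\one$ will denote the function equal to $1$.

\subsection{The Jacobian}

For $f=(f_{ai})_{ai\in\Ed}$ with $f_{ai}\in\R^q$, let $me^f$ stand for the
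messages $m_{a\to i}(k)e^{f_{ai}(k)}$, and let $\J$ be the differential at
$f=0$ of $f\mapsto\log T(me^f)$. Since $T(m)=m$, we have
$\J=\operatorname{diag}(m)^{-1}\,T'(m)\operatorname{diag}(m)$, so that $\J$
and $T'(m)$ have the same spectrum.

When $x_i=k$ is fixed, the terms of the sum \eqref{eq:theta} are
proportional to $b_a(\x_a)$. Therefore
\[
 \Theta_{ai,k}(me^f)=\Theta_{ai,k}(m)\;
 \Ex_a\Bigl[\exp\Bigl(\sum_{cj}A_{ai}^{cj}f_{cj}(X_j)\Bigr)
 \Bigm|X_i=k\Bigr],
\]
where, here and below, the terms with $A_{ai}^{cj}=0$ are omitted. Take
logarithms and differentiate at $f=0$. The normalization contributes a term
that does not depend on $k$, so
\begin{equation}\label{eq:lin}
 (\J f)_{ai}=\sum_{cj}A_{ai}^{cj}\,B^{(iaj)}f_{cj}+\kappa_{ai}(f)\one
\end{equation}
for some scalar $\kappa_{ai}(f)$. Differentiating
$\sum_kT_{ai,k}(me^f)=1$ gives moreover
\begin{equation}\label{eq:mean}
 \sum_{k}m_{a\to i}(k)\,(\J f)_{ai}(k)=0.
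\end{equation}
In words, $(\J f)_{ai}$ has mean zero under the probability vector
$m_{a\to i}$. Both identities extend to complex $f$ by linearity.

\subsection{The stability condition}

Let $\lambda_1=\rho(A)$ be the Perron eigenvalue of $A$. We shall see that
the eigenvalues of $K^{(iaj)}$ lie in $[0,1]$. Let $\mu_2^{(iaj)}$ be the
second largest of them, counting multiplicities, and put
\[
 \mu_2=\max_{i,a,j}\sqrt{\mu_2^{(iaj)}}.
\]

\begin{theo}[Martin, Lasgouttes and Furtlehner]\label{thm:main}
Let $m$ be a fixed point of normalized BP.
\begin{enumerate}
\item[(i)] One has $\rho(\J)\le\lambda_1\mu_2$. In particular, $m$ is
stable if $\lambda_1\mu_2<1$.
\item[(ii)] Suppose that the system is homogeneous, meaning that all the
$B^{(iaj)}$ are equal to one matrix $B$. Then $\mu_2$ is the second largest
modulus among the eigenvalues of $B$, and $\rho(\J)=\lambda_1\mu_2$. In
particular, $m$ is stable if and only if $\lambda_1\mu_2<1$.
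\end{enumerate}
\end{theo}

For each variable $i$, give $\CC^q$ the inner product
$\langle h,g\rangle_i=\sum_kb_i(k)\overline{h(k)}g(k)$, and let $H_i$ be
the orthogonal complement of $\one$. The standard deviation $\sigma_i(g)$
of $g$ under $b_i$ is the norm of its orthogonal projection on $H_i$. Thus
$\sigma_i$ is a seminorm that vanishes exactly on the constants.

\begin{lem}\label{lem:sd}
For all $g\in\CC^q$,
$\ \sigma_i\bigl(B^{(iaj)}g\bigr)\le\sqrt{\mu_2^{(iaj)}}\;\sigma_j(g)$.
\end{lem}

\begin{proof}
The maps $B^{(iaj)}$ and $B^{(jai)}$ are adjoint, because
\[
 \langle h,B^{(iaj)}g\rangle_i
 =\Ex_a\bigl[\,\overline{h(X_i)}\,g(X_j)\bigr]
 =\langle B^{(jai)}h,g\rangle_j.
\]
Both fix $\one$, so they restrict to a map $P:H_j\to H_i$ and its adjoint
$P^*$. The stochastic matrix $K^{(iaj)}$ fixes $\one$ and acts as $PP^*$ on
$H_i$. Hence its eigenvalues lie in $[0,1]$, and the second largest is
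$\|P\|^2$. This proves the inequality for $g\in H_j$, and adding a constant
to $g$ changes neither side.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Suppose that $\J f=zf$ with $|z|>\lambda_1\mu_2$, and put
$s_{ai}=\sigma_i(f_{ai})$. Apply $\sigma_i$ to both sides of
\eqref{eq:lin}. The triangle inequality and Lemma~\ref{lem:sd} give,
coordinate by coordinate,
\begin{equation}\label{eq:key}
 |z|\,s\le\mu_2\,As.
\end{equation}
The matrix $Q=\mu_2A/|z|$ has nonnegative entries and $\rho(Q)<1$, so
$0\le s\le Q^ns\to0$. Thus $s=0$ and every $f_{ai}$ is constant. By
\eqref{eq:mean}, $f_{ai}=(\J f)_{ai}/z$ has mean zero under $m_{a\to i}$.
Hence $f=0$, and $z$ is not an eigenvalue.

(ii) Here $K^{(iaj)}=B^2$, so $\mu_2$ is the second largest modulus among
the eigenvalues of $B$. The spectrum of $B$ on $\CC^q/\CC\one$ is that of
$B$ with one copy of $1$ removed, so there are a nonconstant $g$ and a
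number $\nu$, with $|\nu|=\mu_2$, such that $Bg-\nu g$ is constant. Choose
$v\ne0$ with $Av=\lambda v$ and $|\lambda|=\lambda_1$, and define $f\ne0$
by
\[
 f_{ai}=v_{ai}\Bigl(g-\sum_km_{a\to i}(k)g(k)\,\one\Bigr).
\]
The function $(\J f)_{ai}-\lambda\nu f_{ai}$ is constant by \eqref{eq:lin},
and has mean zero under $m_{a\to i}$ by \eqref{eq:mean}. It therefore
vanishes, and $\lambda\nu$ is an eigenvalue of $\J$ of modulus
$\lambda_1\mu_2$. With (i), this gives $\rho(\J)=\lambda_1\mu_2$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Formula \eqref{eq:lin} and Lemma~\ref{lem:sd}, which spell out what the
Jacobian and $\mu_2$ are, have counterparts in the earlier proofs, and the
eigenvector in (ii) makes explicit the tensor product argument of
\citet{MLF11}. The simplification lies in the passage from these local
facts to the spectrum, which is now the single inequality \eqref{eq:key}.
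It has the following consequences.
\begin{itemize}
\item The projector comparing the normalized and plain Jacobians, the
reduction to constant messages, the sum over paths, the estimate on
averaged kernels and the weighted global norm of \citet{MLF11} all
disappear. So do the zeta function and its determinant formula, used by
\citet{Wat}.
\item The Perron--Frobenius theorem is not used, and $A$ may be reducible.
The weighted norm requires a positive Perron vector, which need not exist:
if $a=\{i,j\}$ and $j$ belongs to no other factor, row $ai$ of $A$ is zero.
Such graphs need no separate treatment here.
\item The only property of the weights $m_{a\to i}(k)$ in \eqref{eq:mean}
that matters is that they sum to $1$. The same proof therefore applies when
$\Theta_{ai}$ is divided by $N_{ai}(\Theta_{ai})$, for any positive
differentiable function $N_{ai}$ that is homogeneous of degree one. The
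weights become $m_{a\to i}(k)\,\partial_kN_{ai}(m_{a\to i})$, and they sum
to $N_{ai}(m_{a\to i})=1$ by Euler's identity.
\end{itemize}

\appendix
\section{An example at the threshold}

This appendix plays no part in the proof. It shows that two conventions in
Theorem~\ref{thm:main}(ii) cannot be dropped: eigenvalues are ordered by
modulus, and stability means more than attraction.

Take four variables with values $\pm1$, with $\phi_i=1$ and a factor
$1+\theta x_ix_j$ for each pair, where $|\theta|<1$. Write the normalized
messages as $m_{a\to i}(x)=(1+u_{ai}x)/2$. Each $u_{ai}$ is updated from
two other values $u'$ and $u''$ by
\[
 u_{ai}\gets\theta\,\frac{u'+u''}{1+u'u''}.
\]
The fixed point $u=0$ is homogeneous, $\lambda_1=2$, and the eigenvalues of
$B$ are $1$ and $\theta$. For $\theta<-1/2$ it is unstable, although
$\lambda_1\theta<1$.

For $\theta=1/2$ we have $\lambda_1\mu_2=1$. The fraction above increases
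in each argument on $(-1,1)^2$, so one update replaces $r=\max|u_{ai}|$ by
at most $r/(1+r^2)$, and the messages still converge to the fixed point. If
stability is taken in the sense of Lyapunov, the necessary condition is
thus $\lambda_1\mu_2\le1$. This is the form given in \citet{MLF12}, and it
also follows from $\rho(\J)=\lambda_1\mu_2$.

\end{document}
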